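# On the Mistake Bound of Bounded Margin Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hush and Scovel proved that, among arrangements of $k$ points in a ball, the regular simplex gives the worst dichotomy the largest margin. We ask whether one can do better by placing each point after the earlier ones have been labeled. One can, and we determine by how much. It follows that for affine classifiers of margin $\rho$ on a high dimensional ball of radius $r$, with $N=4r^2/\rho^2$, the optimal mistake bound is $\lfloor N+1+\ln N-\ln\ln N+o(1)\rfloor$, whereas the VC dimension is $\lfloor N+1+o(1)\rfloor$. When the center of the ball is unknown, the optimal mistake bound is $N+\ln N+O(1)$. Both bounds are attained by learners whose cost per example has the same order as the perceptron's.

**Keywords:** margin, mistake bound, Littlestone dimension, regular simplex, bias

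## 1. Introduction

The VC dimension counts the points that can be fixed in advance and then labeled arbitrarily. If each point may instead depend on the labels of its predecessors, the count becomes the optimal mistake bound of online learning, also called the Littlestone dimension (Littlestone, 1988). For large margin classifiers through the origin the two numbers agree in high dimension, since Novikoff's (1962) bound for the perceptron is met by a fixed set of orthogonal vectors. This paper concerns classifiers with a bias term.

*Definition 1.* For points $x=(x_1,\dots,x_k)$ in $\mathbb R^n$ with labels $b\in\{-1,1\}^k$, let

$$W(x,b)=\min\{|v|^2:\ \text{for some }\phi,\ \ b_t(v\cdot x_t+\phi)\ge1\ \text{ for all }t\},$$

with $\min\emptyset=\infty$. The labeled points have *margin at least* $\rho$ if $W(x,b)\le4/\rho^2$, that is, if a slab of thickness $\rho$ lies between the two classes. Let $r(x)$ be the radius of the smallest ball containing the points.

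In this notation, the case of points fixed in advance is settled by the following theorem.

**Theorem 1** (Hush & Scovel, 2001). *For $2\le k\le n+1$, the minimum over $r(x)\le1$ of $\max_bW(x,b)$ is attained by a regular simplex. It equals $k-1$ for even $k$ and $(k-1)(1-k^{-2})$ for odd $k$.*

Write $N=4r^2/\rho^2$. By Theorem 1, the VC dimension at margin $\rho$ on a high dimensional ball of radius $r$ is $\lfloor N+1+o(1)\rfloor$. The bias is therefore worth one point. What is it worth online?

A deterministic online learner receives points one at a time and predicts each label before seeing it. Let $M$ be the smallest worst case number of mistakes of such a learner on sequences of margin at least $\rho$ in a given ball of radius $r$. Let $M'$ be the same quantity when the sequences need only satisfy $r(x)\le r$, so that the center is unknown.

The textbook perceptron with bias gives $M\le4N$ (Cristianini & Shawe-Taylor, 2000, Theorem 2.3). Ishibashi et al. (2008) treat the bias directly and also obtain a bound of order $N$. Alon et al. (2021) show that the VC and Littlestone dimensions both have order $N$. Ho-Nguyen et al. (2025) give a translation invariant learner that improves on the perceptron for well clustered data, at the price of a logarithmic factor in its worst case guarantee. None of these bounds decides whether the mistake bound differs from the VC dimension, and we have not found the question raised. We answer it as follows.

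**Theorem 2.** *As $N\to\infty$ with $n\ge2N$,*

$$M=\lfloor N+1+\ln N-\ln\ln N+o(1)\rfloor,\qquad M'=N+\ln N+O(1).$$

*The upper bounds hold in every dimension. They are attained by learners that store two vectors and a bounded number of scalars, and use $O(n)$ operations per example.*

Thus $M$ is determined exactly for large $N$, unless $N+\ln N-\ln\ln N$ is very close to an integer. Knowledge of the center plays no role in Theorem 1, but online it saves $\ln\ln N+O(1)$ mistakes.

Several ingredients are borrowed. Cancelling the bias with label dependent weights and then averaging over labels is the technique of Section 4 of Hush and Scovel (2001). Their weights assume that the points do not depend on the labels, and our main task is to construct weights that work without this assumption. We measure progress by a dual objective, as do Shalev-Shwartz and Singer (2007). We also use the recursive centering of Welford (1962), a hyperbolic cosine potential of the kind used by Spencer (1977), and the completion of squares familiar from linear quadratic control.

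## 2. Preparation

Scale so that $r=1$, and consider a game of $k$ rounds. In each round a *placer* chooses a point and a *labeler* then chooses its label. The placer wants the final value of $W$ to be small, and the labeler wants it to be large. In the *fixed game* the points must lie in the unit ball about the origin. In the *free game* they need only satisfy $r(x)\le1$. The first lemma is essentially due to Littlestone (1988).

**Lemma 1.** *If the placer can guarantee $W\le N$ in the fixed game, then $M\ge k$. If the labeler can guarantee $W>N$, then $M<k$. The same holds for the free game and $M'$.*

**Proof:** In the first case, present the placer's points and contradict every prediction. In the second, let the learner regard the examples on which it has erred as the history of a game. Given a new point, it predicts the opposite of the label that the labeler would choose. If it erred $k$ times, the data would contain a subsequence with $W>N$, which is impossible. $\square$

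The labeler will certify that $W$ is large by weak duality.

**Lemma 2.** *If $\sum_sA_s=0$ and $b_sA_s\ge0$ for all $s$, then*

$$W(x,b)\ge2\sum_sA_sb_s-\Big|\sum_sA_sx_s\Big|^2.$$

**Proof:** Put $w=\sum A_sx_s$. Multiply the constraints in Definition 1 by $b_sA_s$ and add them, to get $v\cdot w\ge\sum A_sb_s$. Then use $|v|^2\ge2v\cdot w-|w|^2$. $\square$

From now on $E$ is the average over the two values of the current label $b_t$, with $x_t$ and all earlier moves fixed. Constants in $O(\cdot)$ are absolute. We put

$$\delta_t=\frac1{\sqrt{t(t-1)}},\qquad\text{so that}\qquad\delta_t=\frac1t+O(t^{-2}),\qquad\delta_t^2=\frac1{t-1}-\frac1t.$$

Given an integer $L\ge10$ and labels $b_{L+1},b_{L+2},\dots$, define for $t\ge L$

$$B_t=\sum_{L<j\le t}b_j,\qquad\Pi_t=\frac1t\cosh\frac{B_t}{\sqrt t}.$$

Call the labels *balanced up to* $t$ if $\Pi_j\le j^3$ for $L\le j<t$. This condition does not involve $b_t$, and it always holds for $t=L+1$.

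**Lemma 3.** *We have $E\,\Pi_t\le\Pi_{t-1}$. Suppose further that the labels are balanced up to $t$, that $L\le a<e\le t$, and that $g_{a+1},\dots,g_e$ satisfy $|g_j|\le G$ and $|g_{j+1}-g_j|\le G/j$. Then*

$$\sum_{a<j\le e}\frac{b_jg_j}{j}=O(Ga^{-1/4}),\qquad\sum_{a<j\le e}b_j\delta_j=O(a^{-1/4}).$$

**Proof:** The first claim holds because $E\,\Pi_t=t^{-1}\cosh(B_{t-1}/\sqrt t)\cosh(1/\sqrt t)$ and $\cosh(1/\sqrt t)\le\exp(1/(2t))\le t/(t-1)$.

Balance gives $|B_j|\le\sqrt j\ln(2j^4)$ for $j<t$, and hence $B_j=O(j^{3/4})$ for $j\le t$. With $f_j=g_j/j$, the first sum equals

$$B_ef_e-B_af_{a+1}+\sum_{a<j<e}B_j(f_j-f_{j+1}).$$

Since $|f_j-f_{j+1}|\le2G/j^2$, this is $O(Ga^{-1/4})$. For the second sum take $g_j=1$ and use $\delta_j=1/j+O(j^{-2})$. $\square$

We next describe the placer's moves. Number the rounds $t=L+1,\dots,K$, where $K=L+k$, and take orthonormal vectors $e_{L+1},\dots,e_K$. The placer maintains a normal vector $v_t$ and a provisional center $p_t$, starting from $v_L=p_L=0$. Put $\phi_t=v_t\cdot p_t$. In round $t$ the placer chooses numbers $\sigma_t,\kappa_t$ and plays

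$$x_t=p_{t-1}+\sigma_te_t-(1-\kappa_t\sigma_t)\frac{\phi_{t-1}v_{t-1}}{|v_{t-1}|^2}.$$

After seeing $b_t$ it chooses $a_t=\pm\delta_t$ and sets

$$\omega_t=\frac{b_t}{\sigma_t}-\kappa_t\phi_{t-1},\qquad v_t=v_{t-1}+\omega_te_t,\qquad p_t=p_{t-1}+a_te_t.$$

Thus $\phi_t=\phi_{t-1}+a_t\omega_t$. Quotients by $|v_{t-1}|^2$ are read as zero when $v_{t-1}=0$. Let

$$\zeta_t=\frac{\phi_{t-1}^2}{|v_{t-1}|^2}\le|p_{t-1}|^2\le\frac1L,\qquad q_t=\sum_{t<s\le K}\delta_s^2=\frac1t-\frac1K,\qquad R_t=\sqrt{1-q_t-\zeta_t}.$$

There are two kinds of move.

- An *ordinary move* with parameter $P\in[0,t]$ has $\sigma_t=R_t+\delta_t$, $\ \kappa_t=P\delta_t/(1+P\delta_t^2)$ and $a_t=\delta_t$.
- A *corrective move*, available when $\phi_{t-1}\ne0$, has $\sigma_t=R_t-\delta_t$, $\ \kappa_t=0$ and $a_t=-b_t\,\mathrm{sign}(\phi_{t-1})\,\delta_t$.

In both cases $0\le\kappa_t\le1$, $\ \frac12\le\sigma_t\le2$ and $\sigma_t=1+O(1/L)$.

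**Lemma 4.** *For any sequence of these moves, $|x_t-p_K|\le1$ for all $t$, and $W\le|v_K|^2$. For either label, an ordinary move satisfies*

$$\omega_t^2+P\phi_t^2=1-\frac1t-\frac1K+P\delta_t^2+\zeta_t+\frac{P\phi_{t-1}^2}{1+P\delta_t^2}+O(t^{-2}+\zeta_t^2),\tag{1}$$

*and a corrective move satisfies $\omega_t^2\le1+3/t+O(t^{-2}+\zeta_t)$.*

**Proof:** Split $x_t-p_K$ into its components on the basis vectors with indices below $t$, equal to $t$, and above $t$. Their squared lengths are at most $\zeta_t$, $R_t^2$ and $q_t$, which add up to $1$. Also $v_K\cdot x_t=\sigma_t(\omega_t+\kappa_t\phi_{t-1})=b_t$, so $W\le|v_K|^2$.

For an ordinary move, completing the square in $\omega_t$ gives

$$\omega_t^2+P\phi_t^2=(1+P\delta_t^2)(\omega_t+\kappa_t\phi_{t-1})^2+\frac{P\phi_{t-1}^2}{1+P\delta_t^2},$$

where $(\omega_t+\kappa_t\phi_{t-1})^2=\sigma_t^{-2}$ and $P\delta_t^2=O(1/t)$. For a corrective move $\omega_t^2=\sigma_t^{-2}$. Both estimates now follow from the Taylor expansion

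$$(R_t\pm\delta_t)^{-2}=1+q_t+\zeta_t\mp2\delta_t+O(t^{-2}+\zeta_t^2).\qquad\square$$

## 3. Statement and proof of the theorem

The following is the counterpart of Theorem 1 for interleaved moves.

**Theorem 3.** *For $n\ge k$, the value*

$$\nu(k)=\inf_{|x_1|\le1}\max_{b_1}\ \cdots\inf_{|x_k|\le1}\max_{b_k}\ W(x,b)$$

*of the fixed game satisfies $\nu(k)=k-1-\ln k+\ln\ln k+o(1)$. The lower bound holds for every $n$.*

**Proof:** We give a strategy for each player. The labeler builds the weights of Lemma 2 from plane rotations, which preserve mean square length however the points are chosen. It first allows the sum of the weights to drift, and then steers the sum back to zero. The placer uses ordinary moves, with parameters that charge in advance for the effect of the bias on later rounds. Throughout, $k$ is large.

*Proof of $\nu(k)\ge k-1-\ln k+\ln\ln k-o(1)$:* Let $L=\lceil\ln k\rceil$ and $m=L^5$. Number the rounds $t=L+1,\dots,K=L+k$, and put

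$$H=\sum_{m<t\le K}\frac1t=(1+o(1))L.$$

We will choose unit vectors $(c_t,\eta_t)$ and $(\lambda_t,\mu_t)$ in $\mathbb R^2$ that depend only on the labels before round $t$. Starting from $w_L=u_L=0$, define

$$\begin{aligned}y_t&=c_tx_t-\eta_tw_{t-1},\\ u_t&=\mu_ty_t+\lambda_tu_{t-1},\\ w_t&=c_tw_{t-1}+\eta_tx_t+b_t(\lambda_ty_t-\mu_tu_{t-1}).\end{aligned}\tag{2}$$

Averaging over $b_t$ removes the cross term in $|w_t|^2$. What remains is a composition of two rotations, so

$$E\big(|w_t|^2+|u_t|^2\big)=|w_{t-1}|^2+|u_{t-1}|^2+|x_t|^2.\tag{3}$$

Unwinding (2) gives $w_t=\sum_{L<s\le t}A_{s,t}x_s$, with coefficients that depend only on the labels. Put

$$Y_t=\sum_sA_{s,t}b_s,\qquad S_t=\sum_sA_{s,t},$$

and let $V_t$ be the sum of the coefficients of $u_t$. Replacing every $x_s$ in (2) by the scalar $1$ turns $(w_t,u_t)$ into $(S_t,V_t)$. Replacing every $x_s$ by $b_s$ turns $w_t$ into $Y_t$, which shows that

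$$E\,Y_t=c_t(Y_{t-1}+\lambda_t).\tag{4}$$

For $t\le m$ take $c_t=1$, $\eta_t=0$, $\lambda_t=\sqrt{1-1/t}$ and $\mu_t=1/\sqrt t$. Then $u_t=t^{-1/2}\sum_{L<s\le t}x_s$, and

$$V_t=\frac{t-L}{\sqrt t},\qquad S_t=S_{t-1}+Lb_t\delta_t,\qquad A_{s,t}=\lambda_sb_s-\sum_{s<j\le t}b_j\delta_j.\tag{5}$$

For $t>m$ put $\theta=S_m/H$ and prescribe

$$S_t=S_{t-1}-\frac\theta t,\qquad\xi_t=\sqrt{1+S_{t-1}^2-S_t^2},\qquad V_t=\sqrt{V_{t-1}^2+\xi_t^2}.$$

Thus $S_t$ moves monotonically to $S_K=0$. The vectors $(S_{t-1},1)$ and $(S_t,\xi_t)$ have equal length, so there is a unit vector $(c_t,\eta_t)$ with

$$c_tS_{t-1}+\eta_t=S_t,\qquad c_t-\eta_tS_{t-1}=\xi_t.\tag{6}$$

Take $\lambda_t=V_{t-1}/V_t$ and $\mu_t=\xi_t/V_t$. On the constant input $1$ we then have $y_t=\xi_t$, and the term multiplying $b_t$ in (2) vanishes. Hence (2) does produce the prescribed $S_t$ and $V_t$.

The rotation (6) displaces $(S_{t-1},1)$ by a vector of squared length

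$$(2-2c_t)(1+S_{t-1}^2)=\theta^2/t^2+(\xi_t-1)^2.$$

Since $0\le\xi_t-1\le\frac12(S_{t-1}^2-S_t^2)\le|\theta S_{t-1}|/t$, we obtain

$$\eta_t^2\le2-2c_t\le\theta^2/t^2.\tag{7}$$

To apply Lemma 2 we also need the weights to have the right signs.

**Lemma 5.** *There is a number $\epsilon=O(L^{-1/4})$, depending only on $k$, with the following property. If the labels are balanced up to $t$, then $|A_{s,t}-b_s|\le\epsilon$ for $L<s\le t$. If also $t>m$, then $V_t^2=t+O(L^2)$ and $\lambda_t=1-O(1/t)$.*

**Proof:** For $t\le m$ use (5) and Lemma 3. Now let $t>m$. The same two facts give $S_m=O(L^{3/4})$, so $|\theta|\le1$ and $|S_j|\le L$ for $j\ge m$. For $j>m$ we therefore have $\xi_j=1+O(L/j)$ and

$$V_j^2=V_m^2+j-m+S_m^2-S_j^2=j+O(L^2).$$

Together with (6) and (7), this gives

$$c_j=1+O(j^{-2}),\quad\eta_j=-\frac\theta j+O\Big(\frac L{j^2}\Big),\quad\lambda_j=1-O\Big(\frac1j\Big),\quad\frac{\mu_j}{V_{j-1}}=\frac1j+O\Big(\frac{L^2}{j^2}\Big).$$

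Fix $s$ and put $a=\max(s,m)$. Write $A_j=A_{s,j}$, and let $U_j$ be the coefficient of $x_s$ in $V_ju_j$. If $s\le m$, then $A_a$ is given by (5) and $U_a=1-L/m$. If $s>m$, then $A_a=\eta_s+b_s\lambda_sc_s$ and $U_a=\xi_sc_s$. In either case $A_a=b_s+O(L^{-1/4})$ and $|U_a|\le2$. For $j>a$, recursion (2) reads

$$U_j=U_{j-1}-\xi_j\eta_jA_{j-1},\qquad A_j=c_jA_{j-1}-b_j\Big(\lambda_j\eta_jA_{j-1}+\frac{\mu_j}{V_{j-1}}U_{j-1}\Big).$$

Let $a<e\le t$, and suppose inductively that $|A_j|\le2$ for $a\le j<e$. For $a<j\le e$ we get $|U_j-U_{j-1}|\le4/j$, and hence $|U_j|\le2+4H=O(L)$. It follows that

$$A_j-A_{j-1}=\frac{b_jg_j}{j}+O\Big(\frac{L^3}{j^2}\Big),\qquad\text{where}\quad g_j=\theta A_{j-1}-U_{j-1}=O(L).$$

In particular $A_j-A_{j-1}=O(L/j)$, so $g_{j+1}-g_j=O(L/j)$. Lemma 3 now yields

$$A_e-A_a=O(Lm^{-1/4}+L^3/m)=O(L^{-1/4}).$$

The implied constant does not depend on $s$ or $e$. For large $k$ this gives $|A_e|\le2$, which completes the induction, and the case $e=t$ proves the lemma. $\square$

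Define $Q_t=S_t^2/H$ for $t\le m$ and $Q_t=\theta S_t$ for $t\ge m$. The definitions agree at $m$, and $Q_t\ge0$. The labeler's strategy is to choose the label $b_t$ that maximizes

$$\Psi_t=2Y_t-|w_t|^2-|u_t|^2-(1+\epsilon)Q_t-\Pi_t.$$

We claim that in every round $t$ the labels are balanced up to $t$, and

$$\Psi_t-\Psi_{t-1}\ge\begin{cases}2\lambda_t-1-(1+\epsilon)L^2\delta_t^2/H,&t\le m,\\ 2\lambda_t-1,&t>m.\end{cases}\tag{8}$$

Assume balance up to $t$, and assume (8) for earlier rounds. Since $\Psi_t\ge E\,\Psi_t$, it suffices to prove (8) on average. For $t\le m$ it follows from (3), (4), Lemma 3 and $E\,S_t^2=S_{t-1}^2+L^2\delta_t^2$. For $t>m$, Lemma 5 gives $0\le Y_{t-1}+\lambda_t\le(1+\epsilon)t$. By (4) and (7),

$$2E\,Y_t\ge2Y_{t-1}+2\lambda_t-(1+\epsilon)\theta^2/t.$$

Since $Q_{t-1}-Q_t=\theta^2/t$, this inequality, (3) and Lemma 3 again give (8). The right side of (8) is positive for large $k$, so $\Psi_t\ge\Psi_L=-1/L$. Consequently

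$$\Pi_t\le2Y_t+1\le2(1+\epsilon)t+1\le t^3.$$

This is balance up to $t+1$, and the claim follows.

At the end of the game $S_K=0$, and $b_sA_{s,K}\ge0$ by Lemma 5. Lemma 2 therefore gives $W\ge2Y_K-|w_K|^2\ge\Psi_K$. Now add up (8), using $2\lambda_t-1\ge1+\ln\lambda_t^2$, $\ \sum\delta_t^2\le1/L$ and

$$\prod_{L<t\le K}\lambda_t^2=\frac Lm\cdot\frac{V_m^2}{V_K^2}=(1+o(1))\frac Lk.$$

The result is

$$W\ge k-\ln\frac kL-(1+\epsilon)\frac LH-o(1)=k-1-\ln k+\ln\ln k-o(1).$$

*Proof of $\nu(k)\le k-1-\ln k+\ln\ln k+o(1)$:* This time put

$$\ell=\ln k,\qquad L=\lceil\ell^{0.9}\rceil,\qquad m=\lceil\ell^{1.2}\rceil,\qquad K=L+k,\qquad\Lambda=\ell+L.$$

The placer makes only ordinary moves, with parameters $0\le P_t\le\min(t,\Lambda)$. The center $p_K=\sum\delta_te_t$ is then known in advance. By Lemma 4 the points $x_t-p_K$ are legal in the fixed game, and this translation does not change $W$.

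We first bound $|v_t|^2$ from below, for any such parameters and any labels. From $\phi_t=(1-\kappa_t\delta_t)\phi_{t-1}+\delta_tb_t/\sigma_t$ we get $|\phi_t|\le|\phi_{t-1}|+2/t$, and so $|\phi_t|\le2\ln(t/L)$. Therefore

$$|\omega_t|\ge1-O(1/L)-2\min(1,\Lambda\delta_t)\ln(t/L).$$

For large $k$ this gives $|\omega_t|\ge\frac12$ when $t\le1.2L$, and $\omega_t^2\ge1-\ell^{-0.15}$ when $t>m$. Hence $|v_t|^2\ge d_t$, where

$$d_t=\begin{cases}\frac14\min(t-L,\lfloor L/5\rfloor),&L<t\le2m,\\ (1-\ell^{-0.15})(t-m),&t>2m.\end{cases}$$

Define

$$\Lambda_{L+1}=\Lambda,\qquad\Lambda_{t+1}=\Lambda_t-(1+\ell^{-0.15})\frac{(1+\Lambda/t)^2}{d_t}.$$

The decrements with $t\le2m$ total $O\big((\ell/L)^2(\ln L+m/L)\big)=O(\ell^{0.5})$. Those with $2m<t<K$ total at most

$$(1+O(\ell^{-0.15}))\ln(K/m)\le\ell+O(\ell^{0.85}).$$

Since $\Lambda\ge\ell+\ell^{0.9}$, we have $0<\Lambda_t\le\Lambda$ for all $t\le K$. We may thus take

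$$P_t=\Big(\frac1t+\frac1{\Lambda_t}\Big)^{-1},\qquad\text{for which}\qquad P_t':=\frac{P_t}{1+P_t\delta_t^2}=\Big(\frac1{t-1}+\frac1{\Lambda_t}\Big)^{-1}.$$

For $t\ge L+2$,

$$P_{t-1}-P_t'=\frac{\Lambda_{t-1}-\Lambda_t}{\big(1+\frac{\Lambda_{t-1}}{t-1}\big)\big(1+\frac{\Lambda_t}{t-1}\big)}\ge\frac{1+\ell^{-0.15}}{d_{t-1}}.$$

So $(P_{t-1}-P_t')\phi_{t-1}^2\ge(1+\ell^{-0.15})\zeta_t$. Because $\zeta_t\le1/L$, this covers the terms $\zeta_t+O(\zeta_t^2)$ in (1). In the first round these terms and $\phi_{t-1}$ are zero.

Put $\Phi_L=0$ and $\Phi_t=|v_t|^2+P_t\phi_t^2$. We have

$$P_t\delta_t^2\le\frac{\Lambda}{(t-1)(t+\Lambda)}=\frac1t-\frac1{t+\Lambda}+O(t^{-2}),$$

so (1) gives, for either label,

$$\Phi_t-\Phi_{t-1}\le1-\frac1K-\frac1{t+\Lambda}+O(t^{-2}).$$

Summing over $L<t\le K$,

$$W\le\Phi_K\le k-\frac kK-\ln\frac{K+\Lambda}{L+\Lambda}+O(1/L)=k-1-\ln k+\ln\ln k+o(1).$$

This proves Theorem 3. $\square$

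To deduce the formula for $M$, put $N^*=N+1+\ln N-\ln\ln N$. When $k=N^*+O(1)$,

$$k-1-\ln k+\ln\ln k=N+(k-N^*)+o(1).$$

Fix $0<\tau<1$. For large $N$ the placer guarantees $W\le N$ with $k=\lfloor N^*-\tau\rfloor$, and the labeler guarantees $W>N$ with $k=\lfloor N^*+\tau\rfloor+1$. By Lemma 1,

$$\lfloor N^*-\tau\rfloor\le M\le\lfloor N^*+\tau\rfloor,$$

which is the first formula of Theorem 2. Once $H$ has been computed, the learner needs only $w_t$, $u_t$ and a bounded number of scalars to evaluate $\Psi_{t+1}$ for both labels.

## 4. An unknown center

In the free game the labeler can no longer postpone making the weights sum to zero, since doing so relied on the origin. The placer, in turn, may let the center depend on the labels. These changes remove the term $\ln\ln k$.

**Theorem 4.** *For $n\ge k$, the value of the free game is $k-\ln k+O(1)$. The lower bound holds for every $n$, and is guaranteed by a translation invariant strategy that does not depend on $k$.*

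**Proof:** In both parts $L$ is a sufficiently large even absolute constant, and we may assume $k>L$.

We start with the labeler, numbering the rounds $1,\dots,k$. It labels the first $L/2$ points $+1$ and the next $L/2$ points $-1$, and puts $w_L=\sum_{s\le L}b_sx_s$. Any two points are at distance at most $2$, so $|w_L|\le L$. Let $\bar x_t$ be the mean of the first $t$ points, and set

$$\lambda_t=\sqrt{1-1/t},\qquad z_t=\lambda_t(x_t-\bar x_{t-1}).$$

Adding the point $x_t$ increases the sum of squared deviations from the mean by exactly $|z_t|^2$ (Welford, 1962). The mean minimizes the sum of squared distances, as in Lemma 1 of Hush and Scovel (2001), so

$$\sum_{1<j\le t}|z_j|^2=\sum_{s\le t}|x_s-\bar x_t|^2\le t.\tag{9}$$

For $t>L$ put $w_t=w_{t-1}+b_tz_t$. The coefficients $A_{s,t}$ of $w_t$ sum to zero and satisfy

$$A_{s,t}=b_s+O(1/L)-\sum_{\max(s,L)<j\le t}b_j\delta_j.$$

By Lemma 3 and the choice of $L$, balance up to $t$ implies $|A_{s,t}-b_s|\le1$. With $Y_t=\sum_sA_{s,t}b_s$, the labeler chooses $b_t$ to maximize

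$$\Psi_t=2Y_t-|w_t|^2+\sum_{L<j\le t}|z_j|^2-\Pi_t.$$

Here $\Psi_L\ge-L^2$. Since $E\,Y_t=Y_{t-1}+\lambda_t$ and $E|w_t|^2=|w_{t-1}|^2+|z_t|^2$, Lemma 3 gives $\Psi_t-\Psi_{t-1}\ge2\lambda_t$. If the labels are balanced up to $t$, then by (9)

$$\Pi_t\le2Y_t+t+L^2\le5t+L^2\le t^3.$$

So they remain balanced throughout. Lemma 2, (9) and $2\lambda_t\ge2+\ln\lambda_t^2$ now give

$$W\ge\Psi_k-k\ge-L^2+2(k-L)-\ln(k/L)-k=k-\ln k-O(1).$$

We turn to the placer, numbering the rounds $L+1,\dots,K=L+k$. It makes an ordinary move with $P=\sqrt t$ when $|\phi_{t-1}|\le3/\sqrt t$, and a corrective move otherwise. By Lemma 4, $r(x)\le1$. In either case $\kappa_t|\phi_{t-1}|\le3\delta_t$, so $|\omega_t|=1+O(1/L)$. By the choice of $L$,

$$|v_t|^2\ge\frac{t-L}2,\qquad\frac2{3t}\le|\phi_t-\phi_{t-1}|\le\frac2t.$$

A corrective move takes $\phi$ toward zero without crossing it. It follows by induction that $|\phi_t|\le4/\sqrt t$. Indeed, an ordinary move leaves $|\phi_t|\le3/\sqrt t+2/t$, and a corrective move leaves $|\phi_t|\le4/\sqrt{t-1}-2/(3t)$. Consequently $\zeta_{t+1}\le32/(t(t-L))$ for $t>L$, and $\sum_t\zeta_t=O(1)$.

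Let $\Phi_t=|v_t|^2+\sqrt t\,\phi_t^2$. We claim that

$$\Phi_t-\Phi_{t-1}\le1-\frac1t+O(t^{-3/2}+\zeta_t).$$

The change of coefficient contributes $(\sqrt t-\sqrt{t-1})\phi_{t-1}^2=O(t^{-3/2})$. For an ordinary move the claim then follows from (1). For a corrective move it follows from the last assertion of Lemma 4 together with

$$\sqrt t\,(\phi_t^2-\phi_{t-1}^2)\le\sqrt t\Big(-2\cdot\frac3{\sqrt t}\cdot\frac2{3t}+\frac4{t^2}\Big)=-\frac4t+\frac4{t^{3/2}}.$$

Summing gives $W\le\Phi_K\le k-\ln k+O(1)$. $\square$

Theorem 4 and Lemma 1 give $M'=N+\ln N+O(1)$. The corresponding learner stores $w_t$, $\bar x_t$ and a bounded number of scalars, so Theorem 2 is now proved. This learner needs $r$, but neither $\rho$ nor the center. The difference between the two possible values of $\Psi_t$ is affine in $x_t$, so it predicts with a linear classifier. It is essentially a perceptron that centers each update at the mean of the points on which it has erred.

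## 5. Epilogue

Without a bias, the value of the game is $k$ in either order of play. With a bias, it is $k-1+o(1)$ when all the points are placed first, and the regular simplex is optimal. Interleaving the moves lowers the value by a further $\ln k-\ln\ln k+o(1)$, so for large $k$ no fixed configuration is optimal.

The terms of Theorem 3 can be read from the labeler's estimate. Centering the points with the offset $L$ costs $\ln(k/L)$. It leaves a sum of weights whose mean square is about $L$, and removing that sum costs about $L/\ln k$. The total is least at $L=\ln k$, and the placer's strategy shows that no other method does better.

Our error terms in Theorem 3 decay only like small negative powers of $\ln k$, and we do not know whether $\nu(k)$ has a closed form like that of Theorem 1. We have also not treated randomized learners, or the value of the game when $n<k$.
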